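# Budgeted Maximum Coverage with Overlapping Costs: What Average Overlap Guarantees on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Curtis, Pemmaraju and Polgreen modeled the monitoring of a medical listserv as *Budgeted Maximization with Overlapping Costs (BMOC)*. They proved a constant-factor guarantee for a greedy algorithm under an *overlap condition*, which compares the average degrees of important and unimportant threads in exponentially many subgraphs. We ask what this comparison is worth when it is made only once, on the whole graph, and participation is random.

In our model there are $n$ users and edges are independent. Unimportant and important threads have expected degrees $d$ and $\alpha d$, where $\alpha$ is fixed, $d\to\infty$ and $n/d\to\infty$. Each user expects a fixed multiple of $\ln d$ threads of each kind. The budget is a fixed fraction of the unimportant threads, below an explicit point past which the problem is trivial. We determine the limiting rewards of both greedy and OPT. If $\alpha\ge1$, then with high probability greedy obtains at least 90% of OPT, even where the overlap condition fails for every constant. As $\alpha\to0$, its worst limiting ratio is $\Theta(\alpha\ln^2(1/\alpha))$. No priority algorithm and no constant amount of look-ahead improves on its limiting reward.

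## 1 Introduction

The Emerging Infections Network (EIN) runs a listserv on which infectious disease specialists discuss their cases. Curtis, Pemmaraju and Polgreen [6] proposed to monitor it by tracking a set of "bellwether" users and reading only the threads that those users join. Their model is a bipartite graph between users $U$ and threads, where each thread is *important* or *unimportant*. The *reward* $r(S)$ and *cost* $c(S)$ of a set $S\subseteq U$ count the important and unimportant threads adjacent to $S$. Given a budget $B$, BMOC asks for

$$OPT=\max\{r(S): c(S)\le B\}.$$

Write $r(S,u)$ and $c(S,u)$ for the reward and cost that a user $u$ adds to $S$. The algorithm GreedyRatio repeatedly adds, among the users that fit in the budget, one maximizing $r(S,u)/c(S,u)$. GreedyReward maximizes $r(S,u)$ instead, and Greedy returns the better of the two solutions.

With additive costs, a $(1-1/e)$-approximation is available [10]. With overlapping costs, the reduction from densest $k$-subgraph in [6] and the hardness result in [12] exclude every constant factor under the Exponential Time Hypothesis, although bicriteria guarantees are known [9]. Yet Greedy was almost optimal on the EIN instances for which OPT could be computed.

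As a partial explanation, [6] introduced the *overlap condition*. It requires $\delta^+\ge\alpha_0\delta^-$ for every subset of users at every stage of GreedyRatio, where $\delta^+$ and $\delta^-$ are the average degrees of the remaining important and unimportant threads in the subgraph that the subset spans. It gives the ratio $\frac12(1-e^{-\alpha_0})$, which is about $0.316$ for $\alpha_0=1$. The condition was tested only on pairs and triples, and the use of an average value of the constant was suggested but deferred.

One number is easy to measure: the ratio $\alpha=\delta^+/\delta^-$ for the whole graph. Under one of the classifications in [6], important threads have $14.79$ participants on average and unimportant threads have $3.69$. In the worst case this number says nothing, since it can be inflated by adding users who are too expensive to select. We ask what it says when participation is random.

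Earlier average-case work on coverage concerns additive costs. Arpino et al. [2] analyze greedy for random hitting set up to constant factors. Balkanski et al. [4] prove a ratio above $1-1/e$ for maximum coverage on left-regular random graphs, and near-optimality in several regimes. The closest work is by Lovig and Zadik [11]. They find the limiting optimum of random maximum coverage at the logarithmic scale used here, with one kind of thread and a cardinality bound that is a small power of $n$. In BMOC the cost is itself a random coverage function, and the size of the solution is free.

**1.1 Results** In the model of Section 2, we identify the limiting reward of Greedy through a differential equation (Theorem 3.1) and that of OPT through an entropy inequality (Theorem 4.1). Theorem 3.1 also shows that Greedy is asymptotically optimal among sequential algorithms. This class contains the look-ahead variants proposed in [6], for every constant look-ahead.

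We then compare the two limits (Theorem 5.1). Their ratio exceeds $0.9\min(1,\alpha)$, whatever the other parameters of the model are. Its infimum over those parameters is $\Theta(\alpha\ln^2(1/\alpha))$ as $\alpha\to0$. The ratio is strictly less than 1 unless Greedy covers almost all important threads.

## 2 The Random Reward-Cost Model

Fix $\alpha,\mu^+,\mu^->0$ and $b\in(0,1)$. There are $n$ users. Let $d=d(n)$ satisfy $d\to\infty$ and $k:=n/d\to\infty$, and put $L=\ln d$. The numbers of important and unimportant threads, and the budget, are

$$M^+=\lfloor \mu^+kL/\alpha\rfloor,\qquad M^-=\lfloor\mu^-kL\rfloor,\qquad B=\lfloor bM^-\rfloor .$$

Independently, each user joins each important thread with probability $\alpha/k$ and each unimportant thread with probability $1/k$. Thus the two kinds of thread have expected degrees $\alpha d$ and $d$, and a user expects about $\mu^+L$ and $\mu^-L$ of them. We assume

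$$\mu^-(1-b)>1. \tag{2.1}$$

Section 3.2 shows that the problem is trivial when $\mu^-(1-b)<1$.

Write $x(S)=r(S)/M^+$ and $y(S)=c(S)/M^-$. Ties are broken by a fixed order. A positive number divided by zero is $\infty$, and $0/0=0$. "W.h.p." means with probability tending to 1.

**2.1 The Limit for OPT** Let $D(x\|q)=x\ln\frac xq+(1-x)\ln\frac{1-x}{1-q}$. Let $D^+$ equal $D$ when $x\ge q$ and $0$ otherwise, and let $D^-$ equal $D$ when $x\le q$ and $0$ otherwise. Define

$$F(x,s)=\frac{\mu^+}{\alpha}D^+(x\,\|\,1-e^{-\alpha s})+\mu^-D^-(b\,\|\,1-e^{-s}),$$

$$x_{\rm opt}=\sup\{x\in[0,1]: F(x,s)\le s\text{ for some }s>0\}.$$

Here $s$ stands for $|S|/k$. Taking $s=-\ln(1-b)$ shows that $x_{\rm opt}>0$.

**2.2 The Limit for Greedy** Let $h(w)=w\ln w-w+1$ and $H(v,z)=z\,h(v/z)$. The *profile* of a user $u$ at $S$ is the pair

$$v^+=\frac{r(S,u)}{\mu^+L},\qquad v^-=\frac{c(S,u)}{\mu^-L}.$$

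Adding $u$ increases $x$ by $(1+o(1))\alpha v^+/k$ and $y$ by $(1+o(1))v^-/k$. The *rate* of a profile at $S$ is

$$\mu^+H(v^+,1-x(S))+\mu^-H(v^-,1-y(S)).$$

Informally, about $nd^{-I}$ users have a given profile of rate $I$. A solution needs on the order of $n/d$ users, so rate 1 is the usable limit.

Let $V^+(\beta,z)$ and $V^-(\beta,z)$ be the largest and smallest $v\ge0$ with $H(v,z)\le\beta$. Both are continuous for $z>0$. Moreover $V^+$ is nondecreasing in $z$, and $V^->0$ when $\beta<z$. Put

$$\Phi_\theta(x,y)=\max\left\{\frac{\alpha V^+(\beta^+,1-x)}{V^-(\beta^-,1-y)}:\ \beta^\pm\ge0,\ \mu^+\beta^++\mu^-\beta^-\le\theta\right\}.$$

This is continuous for $x<1$, $y\le b$ and $0<\theta<\mu^-(1-b)$, and it is nonincreasing in $x$. Hence the equation

$$g'(y)=\Phi_1(g(y),y),\qquad g(0)=0$$

has a unique solution on $[0,b]$, where we freeze $g$ if it reaches 1. Define $x_{\rm gr}=g(b)$.

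The following comparison takes the place of the usual differential equation method [14].

**Lemma 2.1.** *Fix $\varepsilon>0$. Consider a walk in $[0,1]\times[0,b]$ from the origin to $(x_1,y_1)$ whose steps $(\Delta x,\Delta y)$ are nonnegative and uniformly $o(1)$. Call a step early if its starting point $(x,y)$ has $x\le1-\varepsilon$.*

*(a) If every early step has $\Delta x\ge(\Phi_1(x,y)-\varepsilon)\Delta y$, then $x_1\ge g(y_1)-\varepsilon-o(1)$.*

*(b) If every early step has $\Delta x\le(\Phi_1(x,y)+\varepsilon)\Delta y$, except for steps of total $\Delta x=o(1)$, then $x_1\le g(y_1)+2\varepsilon+o(1)$.*

*Proof.* Interpolate linearly, and note that $\Phi_1$ is uniformly continuous for $x\le1-\varepsilon/2$.

In (a) we may assume $x_1\le1-\varepsilon$. Whenever $x<g(y)$, monotonicity gives $g'(y)\le\Phi_1(x,y)$. So the gap grows by at most $\varepsilon+o(1)$ per unit of $y$.

In (b), whenever $g(y)<x\le1-\varepsilon$ we have $g'(y)\ge\Phi_1(x,y)$, and the same bound holds outside the excepted steps. After reaching $1-\varepsilon$, the walk gains at most $\varepsilon$ more. ∎

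By the same argument, a differentiable curve from the origin with $dx/dy\le\Phi_1(x,y)$ for $x<1$ stays at or below $g$.

## 3 The Greedy Algorithm on Random Graphs

Call a deterministic algorithm *sequential with look-ahead $\ell$* if it has two properties:

- It builds a feasible set in rounds, adding at most $\ell$ users per round and never removing any.
- Deleting a selected user from the instance does not change the rounds before the one that adds that user.

GreedyRatio, GreedyReward and their look-ahead variants are sequential. So are the adaptive priority algorithms of Borodin et al. [5], when an input item is a user with a list of threads.

**3.1 Common and Exceptional Users** We first show that profiles of rate below 1 are always available, and then that profiles of rate above 1 contribute almost nothing.

**Lemma 3.1.** *For fixed $\varepsilon\in(0,1)$, the following hold w.h.p.*

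*(a) Every user has $o(kL)$ threads, and every two users share $o(L)$ threads.*

*(b) Let $x(S)\le1-\varepsilon$ and $y(S)\le b$, and let $(v^+,v^-)$ have rate at most $1-\varepsilon$ at $S$. For all such choices, at least $kd^{\varepsilon/3}$ users have $r(S,u)=\lfloor v^+\mu^+L\rfloor$ and $c(S,u)=\lfloor v^-\mu^-L\rfloor$.*

*Proof.* (a) Fix $\delta>0$. A given user has $\delta kL$ or more threads with probability at most $O(1/(\delta k))^{\delta kL}$. A given pair shares $\delta L$ or more with probability at most $O(1/(\delta k))^{\delta L}$. Both bounds are $o(n^{-2})$, because $\ln n=L+\ln k=o(L\ln k)$.

(b) Fix a set $W$ containing fractions $z^+\ge\varepsilon$ and $z^-\ge1-b$ of the two kinds of thread. The relevant $v^\pm$ are bounded. By Stirling's formula, a user has the two prescribed numbers of neighbors in $W$ with probability

$$\exp\big(-L[\mu^+H(v^+,z^+)+\mu^-H(v^-,z^-)+o(1)]\big)\ge d^{-1+\varepsilon/2},$$

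uniformly. The number of such users is binomial with mean at least $kd^{\varepsilon/2}$. It falls below half its mean with probability at most $\exp(-kd^{\varepsilon/2}/8)$. Take a union bound over the $2^{O(kL)}$ sets $W$ and the $O(L^2)$ pairs of integers. Then let $W$ be the set of threads not covered by $S$. ∎

Fix a sequential algorithm and $\varepsilon\in(0,1)$. A user's degree is a sum of independent indicators with mean $O(L)$. So there is a constant $C$ with $\mathbb E[\deg(u)\mathbf 1_{\deg(u)>CL}]\le d^{-2}$.

Call $u$ *exceptional* if $\deg(u)>CL$, or if the run on the instance without $u$ passes through a set $S$, with $x(S)\le1-\varepsilon$, at which the profile of $u$ has rate above $1+\varepsilon$.

**Lemma 3.2.** *W.h.p., the sum of $\deg(u)+L$ over all exceptional users is $o(k)$.*

*Proof.* Condition on the instance without $u$. This fixes the nested sets of the run and leaves the edges of $u$ independent. Group the sets with $x(S)\le1-\varepsilon$ by the value of $(\lfloor Lx(S)\rfloor,\lfloor Ly(S)\rfloor)$. There are $O(L^2)$ groups. Within a group, the means of $r(S,u)$ and $c(S,u)$ are $\Theta(L)$ and vary by $O(1)$.

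Fix a group and an integer $j=v^+\mu^+L\le CL$. Consider the event that $r(S,u)=j$ for some $S$ in the group. If $j$ is above all the means, this event forces $r(S,u)\ge j$ at the first set of the group. If $j$ is below all the means, it forces $r(S,u)\le j$ at the last set. The Chernoff bound for either tail of a binomial with mean $m$ is $e^{-H(j,m)}$. So the event has probability at most

$$\exp\big(-\mu^+L\,H(v^+,1-x)+o(L)\big),$$

where $x=x(S)$ for any $S$ in the group. If $j$ lies between the means, this bound is trivial.

The corresponding event for $c(S,u)$ is independent of this one and satisfies the analogous bound. Summing over groups and profiles, $u$ has degree at most $CL$ and is exceptional with probability at most $d^{-1-\varepsilon+o(1)}$. The sum in the lemma therefore has expectation at most $nd^{-1-\varepsilon+o(1)}=o(k)$, and Markov's inequality applies. ∎

**Theorem 3.1.** *W.h.p., GreedyRatio and Greedy obtain reward $(x_{\rm gr}+o(1))M^+$. Any given sequential algorithm with constant look-ahead w.h.p. obtains at most $(x_{\rm gr}+o(1))M^+$.*

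*Proof.* Fix $\varepsilon\in(0,1)$. Choose $\varepsilon'\in(0,\varepsilon]$ so that $1+\varepsilon'<\mu^-(1-b)$ and $|\Phi_{1\pm\varepsilon'}-\Phi_1|\le\varepsilon/2$ on $[0,1-\varepsilon]\times[0,b]$. Apply the two lemmas with $\varepsilon'$. By Lemma 3.1(a), each round moves $(x,y)$ by $o(1)$.

Suppose GreedyRatio holds a set $S$ with $x(S)\le1-\varepsilon$. Apply Lemma 3.1(b) to a profile attaining $\Phi_{1-\varepsilon'}$. Its coordinates are bounded away from zero, so rounding is negligible. The lemma supplies a user outside $S$ with incremental cost $O(L)$. Until the remaining budget is $O(L)$, this user fits, and the user actually chosen has at least as good a ratio. Hence the step satisfies $\Delta x\ge(\Phi_1-\varepsilon)\Delta y$. This continues until $x>1-\varepsilon$ or $y=b-o(1)$. By Lemma 2.1(a), the final value of $x$ is at least $x_{\rm gr}-\varepsilon-o(1)$.

Now consider any sequential algorithm. By Lemma 3.2, the rounds that contain an exceptional user have total $\Delta x=o(1)$. Consider any other round, starting from a set $S$ with $x(S)\le1-\varepsilon$. For each user $u$ added in this round, $S$ also occurs in the run without $u$. The profile of $u$ therefore has rate at most $1+\varepsilon'$. It follows that $v^-=\Omega(1)$ and $\alpha v^+\le\Phi_{1+\varepsilon'}v^-$.

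By Lemma 3.1(a), the cost of the round is at least $1-o(1)$ times the sum of the individual costs $c(S,u)$. Its reward is at most the sum of the individual rewards. Thus $\Delta x\le(\Phi_1+\varepsilon)\Delta y$, and Lemma 2.1(b) bounds the final $x$ by $x_{\rm gr}+2\varepsilon+o(1)$.

Let $\varepsilon\to0$. The claim for Greedy follows because both of its components are sequential. ∎

**3.2 Two Remarks** First, the overlap condition can fail badly in this model. Suppose $\mu^+<1$. At $S=\emptyset$ the profile $(0,1)$ has rate $\mu^+$. So w.h.p. there are $kd^{\Omega(1)}$ users with no important thread and $\Theta(L)$ unimportant ones. Together with one user who has an important thread, they form a set with $\delta^+=1$ and $\delta^-\to\infty$. This happens for every $\alpha$.

Second, suppose $\mu^-(1-b)<1$. Lemma 3.1 still holds, since its proof did not use (2.1). If GreedyRatio stopped with $x\le1-\varepsilon$, the profile of rate zero would force $y=b-o(1)$. The profile $(1-x,0)$ would then supply a user with positive reward and no cost, a contradiction. So in this case GreedyRatio covers almost all important threads.

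## 4 The Optimal Reward

We use a second moment argument restricted to sets all of whose subsets behave typically. This is the "flatness" idea of [3], which was applied to set cover in [11]. Working with likelihood ratios lets Han's inequality [8] do the calculation. We then boost the probability by concentration, following Frieze [7].

**Lemma 4.1.** *Let $x,y\in(0,1)$ and $s>0$ satisfy*

$$\frac{\mu^+}{\alpha}D(x\|1-e^{-\alpha s})+\mu^-D(y\|1-e^{-s})\le s.$$

*Put $K=\lceil sk\rceil$, $q_j^+=1-(1-\alpha/k)^j$ and $q_j^-=1-(1-1/k)^j$. Call a set $S$ of $K$ users flat if every $A\subseteq S$ satisfies*

$$\big|r(A)-M^+x\,q^+_{|A|}/q^+_K\big|\le kL^{3/4},\qquad \big|c(A)-M^-y\,q^-_{|A|}/q^-_K\big|\le kL^{3/4}.$$

*Then a flat set exists with probability at least $e^{-o(kL)}$.*

*Proof.* Fix $S$ and let $Q$ be the law of the edges at $S$. Define a second law $P$ under which threads remain independent. An important thread is covered by $S$ with probability $x$, and an unimportant one with probability $y$. Given that a thread is covered, its edges have the same conditional law as under $Q$.

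The centers in the definition of flatness are the means under $P$. By Hoeffding's inequality, $S$ fails to be flat under $P$ with probability at most $2^Ke^{-\Omega(k\sqrt L)}=o(1)$.

For $A\subseteq S$ of size $j$, let $\Lambda_A$ be the likelihood ratio of $P$ to $Q$ on the edges at $A$. It is a product over threads. An important thread contributes $x/q_K^+$ if $A$ covers it, and $(1-xq_j^+/q_K^+)/(1-q_j^+)$ otherwise. Unimportant threads contribute analogous factors. All factors are bounded away from $0$ and $\infty$. So when $S$ is flat,

$$\ln\Lambda_A\le D_j+o(kL),\qquad\text{where } D_j=\mathbb E_P\ln\Lambda_A .$$

By the chain rule, $D_{j+1}-D_j$ is the expected relative entropy of one user's edges given the edges of $j$ others. Users are exchangeable under $P$ and independent under $Q$. By convexity of relative entropy, these increments are therefore nondecreasing in $j$. The hypothesis gives $D_K\le KL+o(kL)$. Hence $D_j\le(j/K)D_K\le jL+o(kL)$, and flatness implies

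$$\Lambda_A\le d^{|A|}e^{o(kL)}\quad\text{for all }A\subseteq S. \tag{4.1}$$

In the original random graph, let $Z$ be the sum of $\Lambda_S$ over all flat sets $S$. Then $\mathbb EZ=(1-o(1))\binom nK$.

Take two sets $S,S'$ with intersection $A$. Given the edges at $A$, the variables $\Lambda_S$ and $\Lambda_{S'}$ are independent, each with mean $\Lambda_A$. So this pair contributes to $\mathbb EZ^2$ at most the expectation of $\Lambda_A^2$ on the event that $\Lambda_A$ satisfies (4.1). Since $\mathbb E\Lambda_A=1$, this is at most $d^{|A|}e^{o(kL)}$.

For fixed $S$, the average of $d^{|S\cap S'|}$ over $S'$ is at most

$$\sum_{A\subseteq S}(dK/n)^{|A|}=(1+K/k)^K=e^{O(k)}.$$

Thus $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(kL)}$. ∎

**Theorem 4.1.** *W.h.p., $OPT=(x_{\rm opt}+o(1))M^+$.*

*Proof.* For the upper bound, fix $x\in(x_{\rm opt},1]$. Then $F(x,s)>s$ for all $s>0$. By the Chernoff bound, the expected number of feasible sets of size $sk$ with $x(S)\ge x$ is at most

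$$\exp\big(kL[s-F(x,s)+o(1)]\big),$$

uniformly for $s$ in any compact interval $[s_0,s_1]\subset(0,\infty)$. So w.h.p. there is no such set in that range of sizes.

Choose $s_0$ so small that the first term of $F(x,s_0)$ alone exceeds $s_0$. The same estimate shows that w.h.p. no set of size $\lceil s_0k\rceil$ has $x(S)\ge x$, and hence no smaller set does. By (2.1), we can choose $s_1$ so large that the second term of $F(x,s_1)$ alone exceeds $s_1$. Then w.h.p. no set of size $\lfloor s_1k\rfloor$ or larger is feasible.

For the lower bound, fix $0<x_0<x'<x_{\rm opt}$ and $s$ with $F(x',s)\le s$. Lemma 4.1 applies with $x=\max(x',1-e^{-\alpha s})$ and $y=\min(b,1-e^{-s})$. Removing a sufficiently small constant fraction of a flat set leaves a set $A$ with $x(A)\ge x_0+\gamma$ and $y(A)\le b-\gamma$, for some constant $\gamma>0$. So the variable

$$f=\max_{A\subseteq U}\min\{x(A)-x_0,\ b-y(A)\}$$

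is at least $\gamma$ with probability at least $e^{-o(kL)}$.

Changing the edges at one of the $O(kL)$ threads changes $f$ by $O(1/(kL))$. The bounded differences inequality [13] gives $\Pr[|f-\mathbb Ef|>\gamma/3]\le e^{-\Omega(kL)}$. Hence $\mathbb Ef\ge2\gamma/3$, and $f>0$ w.h.p. ∎

## 5 Greedy Versus OPT

The rest of the paper is deterministic. Let $z:[0,\nu]\to(0,1]$ be Lipschitz and nonincreasing, with $z(0)=1$, and put $v=-z'$. Integration by parts and the log-sum inequality give

$$\int_0^\nu H(v,z)\,dt=\int_0^\nu v\ln(ve^t)\,dt+z(\nu)\ln\big(z(\nu)e^\nu\big)\ \ge\ D(1-z(\nu)\,\|\,1-e^{-\nu}). \tag{5.1}$$

Equality holds exactly when $ve^t$ is constant almost everywhere. So OPT must keep the rate at most 1 on average, while Greedy must do so at every moment. A similar distinction governs the continuous random energy model [1].

Fix $0<R<x_{\rm opt}$ and $s$ with $F(R,s)\le s$. Put

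$$\nu=\alpha s,\qquad \beta^+=\frac{D^+(R\|1-e^{-\nu})}{\nu},\qquad\beta^-=\frac{D^-(b\|1-e^{-s})}{s}.$$

Then $\mu^+\beta^++\mu^-\beta^-\le1$, so $\beta^-<1-b$ by (2.1). Let $X$ and $Y$ start at 0 and solve

$$X'=V^+(\beta^+,1-X),\qquad Y'=V^-(\beta^-,1-Y),$$

with $X$ frozen if it reaches 1. Let $\tau$ be the time at which $Y$ reaches $b$. The curve $(X(\alpha t),Y(t))$ has $dx/dy\le\Phi_1$, so

$$x_{\rm gr}\ge X(\alpha\tau). \tag{5.2}$$

We bound $\tau$ and $X$ separately. Let $\sigma(t)=2\sinh(t/2)$, so that $t\le\sigma(t)\le te^{t^2/24}$, and let

$$\varphi(s)=\left(s^{-2}+\tfrac1{24}\right)^{-1/2}.$$

**5.1 How Long the Budget Lasts**

**Lemma 5.1.** *We have $\tau\ge\varphi(s)$. There is also an absolute constant $c_0>0$ such that $\tau\ge c_0\ln^2s$ whenever $s\ge1$.*

*Proof.* Let $\eta=-\ln(1-b)$, and let $w(\zeta)\in(0,1]$ solve $h(w)=\beta^-e^\zeta$. Substituting $\zeta=-\ln(1-Y)$ gives

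$$\tau=\int_0^\eta\frac{d\zeta}{w(\zeta)}\ge\eta .$$

We may therefore assume $\eta<s$, so that $\beta^->0$.

*First claim.* Write $\varphi=\varphi(s)$ and assume $\eta<\varphi$. The function $h(e^{-W})=\int_0^Wte^{-t}dt$ is increasing in $W$. It is log-concave, being the integral of a log-concave function. So $-\ln w$ is convex in $\zeta$, and hence so is $1/w$. Jensen's inequality gives $\tau\ge\eta/w(\eta/2)$. As $h$ decreases on $(0,1]$, it suffices to prove $\beta^-e^{\eta/2}\ge h(\eta/\varphi)$.

The function $t\mapsto D(b\|1-e^{-t})$ vanishes with its derivative at $t=\eta$, and its second derivative is $b/\sigma(t)^2$. Also $be^{\eta/2}=\sigma(\eta)$. Taylor's formula and direct integration give

$$\beta^-e^{\eta/2}=\sigma(\eta)\int_\eta^s\frac{1-t/s}{\sigma(t)^2}\,dt,\qquad h(\eta/\varphi)=\eta\int_\eta^\varphi\frac{1-t/\varphi}{t^2}\,dt .$$

For $t\le\varphi$, put $p=t/s$ and $q=t/\varphi$. Then $p<q\le1$ and $q^2-p^2=t^2/24$. The function $(1-p)e^{2p^2}$ is nonincreasing on $[0,1]$, because $4p(1-p)\le1$. Therefore

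$$(1-p)\frac{t^2}{\sigma(t)^2}\ge(1-p)e^{-2(q^2-p^2)}\ge1-q.$$

So the first integrand dominates the second. Since $\sigma(\eta)\ge\eta$ and $s\ge\varphi$, the claim follows.

*Second claim.* By the first claim we may assume $s\ge16$. From $D(b\|1-e^{-s})\ge(1-b)(s-\eta)+b\ln b$ we get $\beta^-e^\eta\ge1-\kappa$, where

$$\kappa=\frac{\eta+(e^\eta-1)\ln(1/b)}{s}\le\frac{\eta+1}{s}.$$

Put $\xi=\kappa+\eta-\zeta$, which ranges over $[\kappa,\kappa+\eta]$. Then $w\ln(e/w)=1-h(w)\le\xi$. Hence $w\le\xi$ and

$$\frac1w\ge\frac{\ln(e/\xi)}{\xi}. \tag{5.3}$$

Let $\eta_1=\min(\eta,1)$. There are three cases.

- If $\kappa\le\eta_1/\sqrt s$, integrating (5.3) over $\xi\in[\kappa,\eta_1]$ gives $\tau\ge\frac12\ln^2(\eta_1/\kappa)\ge\frac18\ln^2s$.
- If $\kappa>\eta_1/\sqrt s$ and $\eta\ge1$, then $\tau\ge\eta\ge\sqrt s-1$.
- If $\kappa>\eta_1/\sqrt s$ and $\eta<1$, put $A=1+2\ln(2/\eta)$. Since $e^\eta-1\le2\eta$ and $b\ge\eta/2$, we have $\kappa\le\eta A/s$, so $A>\sqrt s$. Throughout the range, $\xi\le\eta(1+A/s)$ and $\ln(e/\xi)\ge A/4$. By (5.3), $\tau\ge A/(4(1+A/s))\ge\sqrt s/8$. ∎

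**5.2 How Fast the Reward Grows** Let

$$\lambda(\nu)=e^{-\nu}\left(0.086+\frac{\nu+\nu^2}{24}\right).$$

This function is decreasing, since $e^\nu\lambda'(\nu)=(1+\nu-\nu^2)/24-0.086<0$.

**Lemma 5.2.** *The function $X$ is concave, $X(t)/(1-e^{-t})$ is nonincreasing, and $X(\nu)\ge(1-\lambda(\nu))R$.*

*Proof.* If $\beta^+=0$, then $X(t)=1-e^{-t}$ and $R\le X(\nu)$. So assume $\beta^+>0$. Let $f(z)=V^+(\beta^+,z)-z$ and $m(\theta)=1/\theta-1/(e^\theta-1)$. Implicit differentiation gives

$$\frac{d\ln f}{d\ln z}=m(\theta),\qquad\theta=\ln(1+f/z).$$

We have $m>0$, $m(0+)=\frac12$ and $m'(\theta)=\sigma(\theta)^{-2}-\theta^{-2}\in[-\frac1{12},0]$. Also $\theta$ decreases with $z$, because $h(e^\theta)=\beta^+/z$. Thus $\ln f$ is a convex function of $\ln z$ with slopes in $[0,\frac12]$.

Before freezing, $X''=-(1+f'(1-X))X'\le-X'$. So $e^tX'(t)$ is nonincreasing and $X$ is concave. The quotient $X(t)/(1-e^{-t})$ is the average of $e^{t'}X'(t')$ over $[0,t]$ with weight $e^{-t'}$, so it is nonincreasing too.

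For the last claim, assume $X(\nu)<R$. Put $a=R/(1-e^{-\nu})-1$ and $E=a(e^\nu-1)$. Then $R=1-e^{-\nu}(1-E)$, so $0<E\le R<1$. The path

$$z_*(t)=e^{-t}\left(1-E\,\frac{e^t-1}{e^\nu-1}\right)$$

ends at $1-R$, satisfies $-z_*'=z_*+a$, and gives equality in (5.1). Hence the time average of $H(z_*+a,z_*)$ is $\beta^+$.

The function $H(z+a,z)$ is convex in $\ln z$, because its derivative in $\ln z$ is $z\ln(1+a/z)-a$, which increases. Let $z_0$ be the geometric mean of $z_*$ over $[0,\nu]$. Jensen's inequality gives $H(z_0+a,z_0)\le\beta^+$, that is, $f(z_0)\ge a$. Taking the tangent to $\ln f$ at $\ln z_0$, we obtain $\gamma\in[0,\frac12]$ with

$$f(z)\ge a(z/z_0)^\gamma\quad\text{for all }z>0.$$

Let $\omega(t)=e^t(1-X(t))$ and $\omega_1=\omega(\nu)$. Our assumption says that $\omega_1>1-E$. Since $\omega'=-e^tf(1-X)$,

$$\int_{\omega_1}^1\omega^{-\gamma}\,d\omega\ge a\int_0^\nu e^t(z_0e^t)^{-\gamma}\,dt .$$

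We apply Jensen's inequality to each side. The average of $\omega^{-1/2}$ over $[\omega_1,1]$ is $2/(1+\sqrt{\omega_1})$. So the left side is at most $(1-\omega_1)\big(2/(1+\sqrt{\omega_1})\big)^{2\gamma}$. The mean of $t\in[0,\nu]$ under the weight $e^t$ is $\bar t=\nu(1-m(\nu))$. So the right side is at least $EJ^{2\gamma}$, where $J=(z_0e^{\bar t})^{-1/2}$. Therefore

$$1>\frac{1-\omega_1}{E}\ge\left(\frac{J(1+\sqrt{\omega_1})}{2}\right)^{2\gamma}.$$

The base is less than 1, so the exponent may be replaced by 1. This gives

$$\sqrt{\omega_1}\le1-EJ/2. \tag{5.4}$$

By the AM–GM inequality, $z_0\le e^{-\nu/2}(1-Em(\nu))$. Using $m(\nu)\ge\frac12-\frac\nu{12}$, we get $z_0e^{\bar t}\le(1-E/2)\exp(E\nu/6+\nu^2/12)$. In other words,

$$J\ge J_1:=J_0\exp\left(-\frac{E\nu}{12}-\frac{\nu^2}{24}\right),\qquad J_0=(1-E/2)^{-1/2}\le\sqrt2 .$$

Let $\Psi(j)=1-j+Ej^2/4$. By (5.4),

$$R-X(\nu)=e^{-\nu}(\omega_1-1+E)\le e^{-\nu}E\,\Psi(J_1).$$

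We have $\Psi(J_0)=(J_0-1)^2/2<0.086$. On $(0,J_0]$, the quantity $-d\Psi/d\ln j=j-Ej^2/2$ is at most $1/(2E)$. It is also at most 1: this is clear for $j\le1$, and for $j\ge1$ it is at most $J_0(1-E/2)\le1$. Apply the first bound to the term $E\nu/12$ and the second to the term $\nu^2/24$. This gives $\Psi(J_1)\le0.086+(\nu+\nu^2)/24$. Since $E\le R$, the lemma follows. ∎

**5.3 The Approximation Ratio** Let $\rho(\alpha)$ be the infimum of $x_{\rm gr}/x_{\rm opt}$ over all $\mu^+,\mu^-,b$ satisfying (2.1).

**Theorem 5.1.** *In the model of Section 2 the following hold.*

*(a) $\rho(\alpha)\ge0.901\min(1,\alpha)$. In particular, if $\alpha\ge1$, then w.h.p. Greedy obtains at least $0.9\cdot OPT$.*

*(b) $\rho(\alpha)=\Theta(\alpha\ln^2(1/\alpha))$ as $\alpha\to0$.*

*(c) If $x_{\rm gr}<1$, then $x_{\rm gr}<x_{\rm opt}$.*

*Proof.* (a) If $\alpha\ge1$, then $\alpha\varphi(s)\ge\varphi(\nu)$. If $\alpha\le1$, then $\varphi(s)\ge\varphi(\nu)$, and concavity gives $X(\alpha\varphi(\nu))\ge\alpha X(\varphi(\nu))$. So (5.2) and the two lemmas give

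$$x_{\rm gr}\ge\min(1,\alpha)\,\pi(\nu)\,(1-\lambda(\nu))\,R,\qquad\pi(\nu)=\frac{1-e^{-\varphi(\nu)}}{1-e^{-\nu}}.$$

We bound $\pi$ in two ways. By concavity, $\pi(\nu)\ge\varphi(\nu)/\nu\ge1-\nu^2/48$. Next, the exponential series and AM–GM give

$$\frac{e^t-1}{t^3}\ge\frac16+\frac2{\sqrt{48}}+\frac2{\sqrt{120}}>\frac58 ,$$

and therefore

$$-\ln\pi(\nu)=\int_{\varphi(\nu)}^\nu\frac{dt}{e^t-1}\le\frac85\int_{\varphi(\nu)}^\nu\frac{dt}{t^3}=\frac1{30}.$$

For $\nu\le0.8$ we get $\pi(1-\lambda)\ge(1-0.64/48)\cdot0.914>0.901$. For $\nu\ge0.8$ we have $\lambda(\nu)\le\lambda(0.8)<0.066$, so $\pi(1-\lambda)\ge\frac{29}{30}\cdot0.934>0.901$. Let $R\to x_{\rm opt}$. The statement about Greedy follows from Theorems 3.1 and 4.1.

(b) All constants in this part are absolute. Put $t=\alpha\min(\tau,s)\le\nu$. By (5.2) and Lemma 5.2,

$$\frac{x_{\rm gr}}R\ge0.9\,\frac{1-e^{-t}}{1-e^{-\nu}}\ge0.45\,\frac{\min(t,1)}{\min(\nu,1)}.$$

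If $s\ge1/\alpha$, Lemma 5.1 gives $t=\Omega(\alpha\ln^2(1/\alpha))$. If $s<1/\alpha$, the last fraction equals $\min(\tau/s,1)$. For $s\le e^2$ this is at least $\varphi(s)/s=\Omega(1)$. For $e^2<s<1/\alpha$ it is $\Omega(\alpha\ln^2(1/\alpha))$, because $(\ln^2s)/s$ decreases there. This proves the lower bound.

For the upper bound, take $\mu^+=1$, $\mu^-=2$ and $b=(1-\alpha)/2$. With $s=1/\alpha$, the difference $F(1-1/e,s)-s$ tends to $1-2\ln2<0$ as $\alpha\to0$. Thus $x_{\rm opt}\ge1-1/e$ for small $\alpha$.

In the definition of $\Phi_1$ we have $V^+\le V^+(1,1)=e$. The value $v=V^-\le1$ satisfies $H(v,1-y)\le\frac12$, which implies $v\ln(e/v)\ge\xi:=\frac12-y$. Hence $v\ge\xi/(2\ln(e/\xi))$, and

$$x_{\rm gr}\le2e\alpha\int_{\alpha/2}^{1/2}\frac{\ln(e/\xi)}{\xi}\,d\xi\le e\alpha\ln^2(2e/\alpha).$$

(c) Along the graph of $g$, choose measurably a profile $(v^+,v^-)$ of rate exactly 1 that attains $\Phi_1$. Parametrize the graph by time so that $y'=v^-$ and $x'=\alpha v^+$, and let $s$ be the total time. Apply (5.1) to $1-y$, and to $1-x$ with time rescaled by $\alpha$. This gives $F(x_{\rm gr},s)\le s$.

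Equality would force $v-z$ to be a constant $a$ on each of the two paths. But $H(z+a,z)$ is either identically zero or strictly increasing as $z$ falls. The rate could then not be identically 1. So $F(x_{\rm gr},s)<s$, and by continuity $x_{\rm opt}>x_{\rm gr}$. ∎

## 6 Open Problems and Further Analysis

Theorem 5.1 places $\rho(1)$ in $[0.901,1)$. We have not determined its value. Theorem 3.1 restricts only sequential algorithms, and it is open whether some other polynomial-time algorithm exceeds $x_{\rm gr}$. Small $\alpha$ is the natural place to look, since there the gap to OPT is unbounded.

The EIN has small, heavy-tailed thread sizes, so our theorems do not apply directly to its data. Constant $d$ and mixtures of thread sizes are natural next cases. Finally, the users in our model are statistically identical, so any advantage of the selected set over another set of the same size is due to chance. This suggests using $x_{\rm gr}$ as a baseline when deciding whether the bellwethers found in historical data have real predictive value.
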